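# The price of local averaging in the prediction of individual sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the square-loss regret, against Lipschitz functions on $[0,1]^d$, of forecasters that use kernel or nearest neighbor estimates, tuned and mixed in any data-driven way. We build such a forecaster with average regret $O((\log T)^{-c/d})$ on every sequence. Then, we show that in all sufficiently large dimensions no tuning can guarantee less than $(\log T)^{-C/d}$. Here $c$ and $C$ are absolute constants. Local averaging thus learns every individual sequence, but in large dimension it may need exponentially more observations than a regression tree.

## 1 Introduction

At each round $t=1,2,\dots$, a forecaster sees $x_t\in[0,1]^d$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in[0,1]$. The sequence $(x_t,y_t)$ is arbitrary. Let $\mathcal L_L^d$ be the class of functions from $[0,1]^d$ to $[0,1]$ that are $L$-Lipschitz for the Euclidean norm. The regret is
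$$
\hat R_{L,T}=\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{f\in\mathcal L_L^d}\sum_{t=1}^T\big(f(x_t)-y_t\big)^2 .
$$

Rank the rounds $s<t$ by increasing $\|x_s-x_t\|$, breaking ties as usual in favor of the earlier round. The $k$-nearest neighbor estimate is the mean of $y_s$ over the first $k$ rounds of this ranking. We call a forecaster a *local averaging forecaster* if, for every $t\ge2$, its prediction is a convex combination of these $t-1$ estimates. The coefficients may depend on the available data in any way. By summation by parts, this covers the kernel estimates whose kernel is a non-increasing function of the distance, with any choice of bandwidth, and all their mixtures.

Gaillard and Baudin [GB14] proved that a deterministic regression tree has regret $O(T^{(d+1)/(d+2)})$. They also reported that they had found no finite-time deterministic analysis of kernel or nearest neighbor estimates. We turn this remark into a minimax question: *what is the smallest regret that a local averaging forecaster can guarantee?*

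**Literature review.** Local averaging is universally consistent for independent data [Sto77, GKKW02], for which the bandwidth can also be tuned locally [KG13]. Suitable mixtures are consistent for stationary ergodic processes [BBGO10]. The work closest to our setting is [KP95]. It allows arbitrary covariables, but its outcomes are drawn around a fixed smooth regression function. In noiseless classification, [DS24] study when the nearest neighbor rule is consistent without independence. For arbitrary outcomes, the known regret bounds rely on other methods, such as partitions and chaining [HM07, GB14, GG15, LGW24]. Without any constraint on the forecaster, the minimax regret has exponent $(d-1)/d$ when $d\ge3$; see [RS14, LGW24]. We know of no earlier upper or lower bound for the question above, apart from this unconstrained lower bound.

**Our approach.** Both of our bounds rest on one fact: of any two neighbors, exactly one comes first. For the upper bound, we find a scale at which the data look homogeneous. The fact then forces the local averages to bracket a good predictor. For the lower bound, we order a set so that, for nearly every point, less than half of every ball around it comes earlier. The points that must make up for this deficit are packed into dense regions of very small total weight.

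Several tools are borrowed. Lemma 2 adapts the energy increment argument of [FK99], and the distance penalty in Algorithm 1 comes from [CO18]. Section 3 reuses coordinates across scales as in [Ass83]. Multiscale examples that mislead local averages are known in infinite dimension; see [CG06] and the work of Preiss discussed there.

**Contributions.** First, Theorem 1 gives, in every dimension, a local averaging forecaster with regret $O(T/(\log T)^{c/d})$. Second, Theorem 2 shows that in large dimension every such forecaster can be made to suffer $T/(\log T)^{C/d}$, even if its coefficients are chosen in hindsight. In these dimensions the minimax regret of local averaging is therefore
$$
\frac{T}{(\log T)^{\Theta(1/d)}},\qquad\text{against}\qquad \frac{T}{T^{\Theta(1/d)}}\quad\text{for the tree.}
$$
We have not optimized the constants, and the lower bound is proved only for $d\ge2\cdot10^5$. Whether a polynomial rate is possible in small dimension remains open.

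Throughout, balls are closed, and the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend on $d$ only.

## 2 The projected strategy

Consider the means of $\{y_s: s<t,\ \|x_s-x_t\|\le r\}$ over all radii $r$ for which this set is non-empty. These are the moving-window estimates, and each of them is a nearest neighbor estimate. Let $H_t=[a_t,b_t]$ be the smallest interval containing them, with $H_1=[0,1]$. Our strategy always predicts in $H_t$.

### 2.1 The midpoint oracle

The best constant need not lie in $H_t$, so we compare with another predictor. Let $Q$ be a finite set of rounds, cut into non-empty consecutive *blocks*. For $s,t\in Q$, let $\chi_t(s)$ equal $1$, $1/2$ or $0$ according to whether the block of $s$ precedes, equals or follows the block of $t$. Define
$$
u_t=\frac1{|Q|}\sum_{s\in Q}\chi_t(s),\qquad c_t=\frac{\sum_{s\in Q}\chi_t(s)\,y_s}{\sum_{s\in Q}\chi_t(s)} .
$$
Both quantities are constant on blocks.

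**Lemma 1 (Midpoint oracle).** *For any choice of blocks,* $\ \sum_{t\in Q}(c_t-y_t)^2\le\min_{c}\sum_{t\in Q}(c-y_t)^2$.

*Proof.* Take a block of $k$ rounds, with mean $\mu$ and sum of squared deviations $V$, preceded by $N$ rounds with mean $\nu$. On this block the oracle loses
$$
V+\frac{kN^2}{(N+k/2)^2}(\mu-\nu)^2\le V+\frac{kN}{N+k}(\mu-\nu)^2 .
$$
The right side is the increase in the total sum of squared deviations when the block is appended. Summing over the blocks concludes. ∎

### 2.2 Tracking the oracle with local averages

**Algorithm 1 (The projected strategy).** Epoch $j\ge0$ consists of the rounds $2^j\le t<2^{j+1}$. It uses the dyadic cells of side $2^{-\lfloor j/(2d)\rfloor}$. The visits to each cell during the epoch are grouped into consecutive *runs* of $n_j=\lceil2^{j/4}\rceil$ visits, the last run being possibly shorter. Each run has its own target $z$, initially $1/2$. At each round $t$:

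1. Observe $x_t$ and read the target $z$ of the current run of its cell.
2. Predict the point $\hat y_t$ of $H_t$ that is closest to $z$.
3. Observe $y_t$ and define $\ell_t(z')=(z'-y_t)^2+2\operatorname{dist}(z',H_t)$.
4. Replace $z$ by the projection onto $[0,1]$ of $z-\ell_t'(z)/(4\sqrt{n_j})$, where $\ell_t'$ is a subgradient.

**Theorem 1.** *For every $d\ge1$ there is a constant $C_d$ such that, for all $T\ge2$, all $L\ge0$ and all sequences, Algorithm 1 satisfies*
$$
\hat R_{L,T}\le C_d\left(\frac{T}{(\log T)^{1/(220d)}}+L\,T^{1-1/(8d)}\right).
$$

**Role of the target.** Each prediction mixes at most two moving-window estimates, and the target only selects the mixture. Learning a good target is routine. The point to prove is that projecting it onto $H_t$ does little harm.

**Proofs.** Fix $T$ and the sequence. We identify a half-open cube with the set of rounds $t\le T$ whose covariable it contains. Let $\zeta$ be a power of $1/2$, small enough in terms of $d$, and put
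$$
K=\zeta^{-6},\qquad \xi=\frac{\zeta}{4K^d},\qquad M=\zeta^{-12d-6}.
$$
Let $a_t'$ and $b_t'$ be $a_t$ rounded down and $b_t$ rounded up to the grid $\mathcal A=\{0,\zeta,\dots,1\}$. Define
$$
\mathbf v_t=\Big(y_t,\ (\mathbf 1\{a_t'=\alpha\})_{\alpha\in\mathcal A},\ (\mathbf 1\{b_t'=\alpha\})_{\alpha\in\mathcal A}\Big).
$$
Since $H_t$ involves all radii at once, these vectors do not depend on any choice of scale.

Divide a cube $Q$ into $K^d$ equal subcubes $q$. The *depth* of $q$ is the least number of subcubes separating it from a face of $Q$. Suppose that $Q$ contains $n$ rounds and is cut into blocks $I$. We call $Q$ *regular* if:

- $n\ge1/\xi$;
- at least $n/2$ rounds lie in subcubes of depth at least $\zeta K$;
- there are vectors $\bar{\mathbf v}_t$ in the convex hull of $\mathbf v_1,\dots,\mathbf v_T$, constant on blocks, such that (1) below holds, and the blocks satisfy (2):

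$$
\sum_q\max_\tau\Big\|\sum_{t\in q,\ t\le\tau}(\mathbf v_t-\bar{\mathbf v}_t)\Big\|_1\le\xi n, \tag{1}
$$
$$
\sum_q\sum_I\Big|\,|q\cap I|-\frac{|q|\,|I|}{n}\Big|\le\xi n. \tag{2}
$$

The next two lemmas are proved in Appendices A and B.

**Lemma 2 (A regular scale exists).** *Let $J$ be an integer with $\zeta^{-55d}\le J$ and $2^{4Jd}\le T$. There is a grid of cubes of side at most $2^{-J}$, each a union of dyadic cells of side $2^{-2J}$, and a division of each cube into at most $M$ blocks, such that all but $O(\zeta T)$ rounds lie in regular cubes.*

**Lemma 3 (Symmetric neighborhoods).** *Let $Q$ be regular. There are a radius $r$ and a symmetric set $G\subset Q\times Q$ of pairs of rounds, in which membership depends only on the two subcubes, with the following property. If $N_t=\{s:(s,t)\in G\}$ and $B_t=\{s\le T:\|x_s-x_t\|\le r\}$, then*
$$
N_t\subset B_t,\qquad \sum_{t:\,N_t\neq\emptyset}|B_t\setminus N_t|\le\zeta|G|,\qquad \xi n^2\le\zeta|G| .
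$$

**Lemma 4 (Bracketing).** *In a regular cube,* $\ \sum_{t\in Q}\operatorname{dist}(c_t,H_t)=O(\zeta^{1/4}n)$.

*Proof.* Denote by $\bar y_t$ and $(\pi_t(\alpha))_{\alpha\in\mathcal A}$ the first two groups of coordinates of $\bar{\mathbf v}_t$. Then $\pi_t$ is a probability vector. Suppose that functions $F_t:\mathcal A\to[-B,B]$ have total variation in $t$ at most $2B$, for the sup norm, along the rounds of each subcube. Summation by parts and (1) give
$$
\Big|\sum_{t\in Q}F_t(a_t')-\sum_{t\in Q}\sum_\alpha\pi_t(\alpha)F_t(\alpha)\Big|\le3B\xi n. \tag{3}
$$

With the notation of Lemma 3, set
$$
A_t(\alpha)=\sum_{s\in N_t,\ s<t}(\alpha-y_s),\qquad \phi_t(\alpha)=u_t(\alpha-c_t)^+ .
$$
Since $u_t(\alpha-c_t)=n^{-1}\sum_s\chi_t(s)(\alpha-y_s)$, the functions $\phi_t$ are bounded by $1$ and have total variation at most $1$. The functions $A_t$ are bounded by $n$ and have total variation at most $n$ along each subcube.

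By the definition of $a_t$, we have $\sum_{s\in B_t,\,s<t}(a_t'-y_s)\le0$. Hence $A_t(a_t')\le|B_t\setminus N_t|$, while $A_t=0$ if $N_t$ is empty. It follows that $\sum_t\phi_t(a_t')A_t(a_t')\le\zeta|G|$. Applying (3) with $B=n$ yields
$$
\sum_{t\in Q}\sum_\alpha\pi_t(\alpha)\phi_t(\alpha)A_t(\alpha)\le4\zeta|G| . \tag{4}
$$

Fix a block $I$ and $\alpha\in\mathcal A$. By (1), replacing $y_s$ by $\bar y_s$ changes $A_t(\alpha)$ by at most $\xi n$. Because $G$ is symmetric and $\bar y_s$ is constant on $I$,
$$
\sum_{t\in I}\ \sum_{s\in N_t,\ s<t}(\alpha-\bar y_s)=\sum_{t\in I}\ \sum_{s\in N_t,\ s\ne t}\chi_t(s)(\alpha-\bar y_s).
$$
We now modify the last inner sum three times, at a cost of at most $\xi n$ each time. We drop the condition $s\neq t$. We replace the sum over $N_t$ by $|N_t|/n$ times the sum over $Q$, using (2). We replace $\bar y_s$ by $y_s$, using (1) and the fact that $\chi_t$ is the average of the indicators of two initial segments of time. This gives
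$$
\sum_{t\in I}A_t(\alpha)\ge\sum_{t\in I}\big(|N_t|\,u_t(\alpha-c_t)-4\xi n\big).
$$

Multiply by $\pi_t(\alpha)\phi_t(\alpha)$, which is constant on $I$, and sum over $\alpha$ and $I$. With $\Phi_t=\sum_\alpha\pi_t(\alpha)\phi_t(\alpha)^2$, inequality (4) implies $\sum_t|N_t|\Phi_t\le8\zeta|G|$. Now $|N_t|\le n$ is constant on subcubes and $\Phi_t\le1$ is constant on blocks. So (2) gives
$$
\sum_t|N_t|\Phi_t\ge\frac{|G|}{n}\sum_t\Phi_t-\xi n^2 .
$$
Therefore $\sum_t\Phi_t\le9\zeta n$. By (3) with $B=1$, we get $\sum_t\phi_t(a_t')^2\le10\zeta n$.

At most $2\zeta^{1/4}n$ rounds have $u_t\le\zeta^{1/4}$. On the other rounds, $(a_t-c_t)^+\le\zeta+\zeta^{-1/4}\phi_t(a_t')$. The Cauchy–Schwarz inequality then gives $\sum_t(a_t-c_t)^+=O(\zeta^{1/4}n)$. The same argument applied to $1-y_t$ bounds $\sum_t(c_t-b_t)^+$. ∎

*Proof (of Theorem 1).* We may assume that $T$ is large in terms of $d$. Take $J=\lfloor(\log_2T)/(8d)\rfloor$, and let $\zeta$ be the smallest power of $1/2$ that is at least $J^{-1/(55d)}$. Define $c_t$ in each cube of the grid given by Lemma 2. A function of $\mathcal L_L^d$ varies by at most $L\sqrt d\,2^{-J}$ on a cube. Lemmas 1, 2 and 4 thus give
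$$
\sum_{t=1}^T\ell_t(c_t)\le\inf_{f\in\mathcal L_L^d}\sum_{t=1}^T\big(f(x_t)-y_t\big)^2+2L\sqrt d\,2^{-J}T+O(\zeta^{1/4}T). \tag{5}
$$

The function $\ell_t$ is convex and $4$-Lipschitz on $[0,1]$, and its value at the current target is at least $(\hat y_t-y_t)^2$. Projected gradient descent on $[0,1]$ with step $h$, run on $n$ such functions, has regret at most $1/(2h)+8hn$ against every constant [Zin03]. On a run where $c_t$ is constant, the loss of the algorithm therefore exceeds $\sum\ell_t(c_t)$ by at most $4\sqrt{n_j}$. On any other run the excess is at most $n_j$.

The epochs with $2^j<\sqrt T$ contain at most $2\sqrt T$ rounds. In a later epoch, $\lfloor j/(2d)\rfloor\ge2J$, so each cell lies within one cube. Hence $c_t$ varies on at most $M\le J$ runs per cell. The epoch has $O(2^{j/2})$ cells and $O(2^{3j/4})$ runs, so its total excess is $O(2^{7j/8}+J2^{3j/4})$. The sum over all epochs is $O(T^{7/8})$, and adding it to (5) concludes. ∎

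## 3 A lower bound for every tuning

**Theorem 2.** *Let $d\ge2\cdot10^5$ and $L>0$. For every $T$ large enough in terms of $d$ and $L$, there is a sequence of length $T$ on which every local averaging forecaster satisfies*
$$
\hat R_{L,T}\ge\frac{T}{(\log T)^{10^6/d}} .
$$

**Scope.** The sequence does not depend on the forecaster. The proof uses only that $\hat y_t$ is at most the largest nearest neighbor estimate. It therefore also covers randomized coefficients, coefficients chosen with knowledge of the whole sequence, and the convention of predicting $0$ when a window is empty.

**Comparison with the tree.** Fix $d$ and $L$ as above. To guarantee an average regret $\varepsilon$, the tree of [GB14] needs of the order of $\varepsilon^{-(d+2)}$ rounds. By Theorems 1 and 2, local averaging needs $\exp(\varepsilon^{-\Theta(d)})$ rounds as $\varepsilon\to0$.

**Idea of the construction.** Show the outcome $0$ a large number $n$ of times at each site of a finite set. Then visit every site once more, with outcome $1$. To match the best constant, the predictions in this second pass must average about $1/(2n)$. The mean outcome in a ball is about $1/n$ times the share of its sites that have already been revisited. We make this share smaller than $1/2$, by a margin, for nearly all sites and for all radii at once.

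In the rest of this section,
$$
m=\lfloor(d-3)/48\rfloor\ge4000,\qquad \lambda=(\log T)^{-8/m}.
$$
All statements hold for $\lambda$ small enough.

### 3.1 Two building blocks

**The funnel.** Let $\mathbb T=\{m^{-1/2}(e^{i\varphi_1},\dots,e^{i\varphi_m})\}$, a torus of unit vectors in $\mathbb C^m$. Let $\mathbb T_p$ consist of its $p^m$ points whose angles are multiples of $2\pi/p$. Put $\delta=\lambda^7$ and $p(g)=\lceil\lambda^{-22}g^{1/4}\rceil$. The funnel $\Gamma$ is the union of the *layers*
$$
g\,\mathbb T_{p(g)},\qquad g\in\{1,e^{-\delta},e^{-2\delta},\dots\}\cap[\lambda/2,1].
$$
Distinct points of $\Gamma$ are at distance $\gtrsim\lambda^{23}$. The inner layers are denser than the outer ones, although they contain fewer points.

**Lemma 5 (Funnel).** *Let $v\in\Gamma$ with $\|v\|\ge\lambda$, and let $0\le\rho\le2\lambda^2$. Denote by $E(\rho)$, $S(\rho)$ and $F(\rho)$ the numbers of points of $\Gamma\cap B(v,\rho)$ whose norm is respectively larger than, equal to and smaller than $\|v\|$. Then*
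$$
F(\rho-\lambda^{22})-e^\delta E(\rho)\ge0 .
$$
*If $\rho\ge\lambda^3/2$, the left side is $\gtrsim S(\rho)/\lambda$.*

**The spiral.** Points in the same layer of a funnel will be ordered by a smaller funnel, and so on. A different block is needed to end this recursion. Put $\kappa=21/20$ and $\eta=\lambda^{460}$. Choose a multiple $P$ of $4$ in $[\lambda^{-482},2\lambda^{-482}]$, and let $\theta=\frac43(2\pi/P)^2$. The complex numbers
$$
\exp(-\theta h+2\pi iw/P),\qquad w\in\mathbb Z,\quad h\in w/4+\mathbb Z,
$$
form a multiplicative group supported on $P$ rays. The spiral $\Sigma$ consists of those with modulus in $[\eta/2,1]$. The *weight* of $\sigma\in\Sigma$ is $|\sigma|^\kappa$.

**Lemma 6 (Spiral).** *Let $\sigma\in\Sigma$ with $|\sigma|\ge\eta$, and let $0\le\rho\le\lambda\eta$. Within $\Sigma\cap B(\sigma,\rho)$, let $E$ be the weight of the points other than $\sigma$ with modulus at least $|\sigma|$, and let $F$ be the weight of those with smaller modulus. Then $F+|\sigma|^\kappa\ge(1+c_0/P)E$ for an absolute constant $c_0\in(0,1]$.*

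**Lemma 7 (Volumes).**

*(a) We have $|\Gamma|\asymp\lambda^{-22m-7}$, and the points of norm less than $\lambda$ form a share $O(\lambda^{m/4})$ of $\Gamma$. If $v\in\Gamma$, $\|v\|\ge\lambda$, $\lambda^3\le\rho\le2$ and $\bar g=\max(\|v\|,\rho)$, then*
$$
|\Gamma\cap B(v,\rho)|\asymp|\Gamma|\,\bar g^{m/4}(\rho/\bar g)^{m+1}.
$$

*(b) The points of modulus less than $\eta$ carry a share $O(\lambda^{483})$ of the weight of $\Sigma$. If $\sigma\in\Sigma$, $|\sigma|\ge\eta$, $1/P\le\rho\le2$ and $\bar g=\max(|\sigma|,\rho)$, then $\Sigma\cap B(\sigma,\rho)$ has weight $\asymp P^3\bar g^{\kappa}(\rho/\bar g)^2$. When $\rho\le|\sigma|/2$, its points of modulus less than $|\sigma|$ already carry a weight of this order.*

These three lemmas are proved in Appendices C, D and E.

### 3.2 The ordered set of sites

Let $J\ge1$ and $1\le p\le\lambda^{-23}$ be integers, and put $R=\lambda^{J+2}/\eta$. To each tuple $(v_0,v_1,\dots,v_J,\sigma)\in\mathbb T_p\times\Gamma^J\times\Sigma$ we attach the *site*
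$$
x=(X,R\sigma)\in(\mathbb C^m)^{24}\times\mathbb C,\qquad X=\Big(\sum_{i\equiv b\ (\mathrm{mod}\ 24)}\lambda^iv_i\Big)_{0\le b<24},
$$
with weight $\omega(x)=|\sigma|^\kappa$. We write $\omega(A)$ for the total weight of the sites in a set $A$.

For two sites, let $\Delta$ be the largest of the numbers $\lambda^i\|v_i-v_i'\|$ and $R|\sigma-\sigma'|$. A non-zero difference $v_i-v_i'$ has norm $\gtrsim\lambda^{23}$ and at most $2$. So in each of the 24 components of $X-X'$, the terms after the first non-zero one add up to $O(\lambda)$ times its norm. Hence
$$
\Delta/2\le\|x-x'\|\le6\Delta. \tag{6}
$$

Order the sites by *decreasing* lexicographic order of $(\|v_1\|,\dots,\|v_J\|,|\sigma|)$, and break the remaining ties arbitrarily. Call a site *typical* if $\|v_i\|\ge\lambda$ for all $i$ and $|\sigma|\ge\eta$.

**Lemma 8.** *There are $\gamma\asymp\lambda^{482}$ and $C=O(1)$, independent of $J$ and $p$, such that every typical site $x$ satisfies:*

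*(i) for $r>\lambda^3$, $\ \omega(B(x,r))\le C\,\omega(B(x,r/2))$;*

*(ii) for $0\le r\le\lambda^3$, the sites that precede $x$ carry at most a share $1/2-\gamma$ of $\omega(B(x,r))$.*

*Proof.* For $0\le j\le J$, let $\mathcal C_j$ be the set of sites $x'$ with $\|v_i'\|=\|v_i\|$ for all $i\le j$. Put $S_j(r)=\omega(\mathcal C_j\cap B(x,r))$. Let $k(r)$ be the number of values $X'$, among the sites of $\mathcal C_J$, with $\|X'-X\|\le r$.

**Step 1: doubling.** We claim that
$$
S_j(r)=O\big(S_j(r/2)\big)\ \text{ for } r>\lambda^{j+3},\qquad k(r)=O\big(k(r/2)\big)\ \text{ for all } r. \tag{7}
$$
By (6), it suffices to compare the $\Delta$-balls of radii $2r$ and $r/12$. These balls are products, so we compare them factor by factor.

A factor $i\le j$ is a single torus grid. In such a grid, all balls of a given radius centered at grid points have the same cardinality. The larger ball is covered by $O(1)$ such balls of the smaller radius, so the ratio is $O(1)$. For a factor $i>j$, the smaller radius is $r/(12\lambda^i)\ge\lambda^3$. For the spiral it is $r/(12R)\ge1/P$. In both cases Lemma 7 gives a ratio $O(1)$.

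Finally, the ratio of factor $i$ equals $1$ unless $\lambda^{24}\le r\lambda^{-i}\le\lambda^{-1}$, which holds for at most 26 indices. This proves (7). The case $j=0$ is (i).

**Step 2: the funnels.** Let $r\le\lambda^3$, and let $j\in\{1,\dots,J\}$ be the largest index with $r\le\lambda^{j+2}$. For $1\le i\le j$, let $E_i$ and $F_i$ be the weights of the sites of $\mathcal C_{i-1}\cap B(x,r)$ with $\|v_i'\|>\|v_i\|$ and $\|v_i'\|<\|v_i\|$ respectively. The former precede $x$ and the latter follow it. All other sites of the ball lie in $\mathcal C_j$.

Freeze all components of $x'\in\mathcal C_{i-1}$ except $v_i'$. This fixes the weight of $x'$. If $v_l'\ne v_l$ for some $l<i$ with $l\equiv i\pmod{24}$, then $\|x-x'\|\gtrsim\lambda^{i-1}$ by (6), and no choice of $v_i'$ gives a site in the ball. Otherwise,
$$
\|x-x'\|^2=r_0^2+\lambda^{2i}\|v_i'-v_i+\epsilon\|^2,
$$
where $r_0$ and $\epsilon$ do not depend on $v_i'$, and $\|\epsilon\|\le3\lambda^{24}$. We may assume $r_0\le r$. Put
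$$
\rho=\lambda^{-i}\sqrt{r^2-r_0^2}+3\lambda^{24}\le2\lambda^2 .
$$
Then $x'\in B(x,r)$ implies $\|v_i'-v_i\|\le\rho$, and it is implied by $\|v_i'-v_i\|\le\rho-\lambda^{22}$. Summing Lemma 5 over the frozen components gives $F_i\ge e^\delta E_i$.

**Step 3: the sites of $\mathcal C_j$ when $r>\lambda^{j+3}$.** Take $i=j$ in Step 2. Consider frozen components that some $v_j'$ completes into a site of $\mathcal C_j\cap B(x,r/2)$. Then $r_0\le r/2$, so $\rho\ge\lambda^3/2$. Moreover, every such $v_j'$ is counted in $S(\rho)$. The second part of Lemma 5 and (7) give
$$
F_j-e^\delta E_j\gtrsim S_j(r/2)/\lambda\gtrsim S_j(r)/\lambda .
$$
Hence $F_j\ge e^\delta\big(E_j+S_j(r)\big)$.

**Step 4: the sites of $\mathcal C_j$ when $r\le\lambda^{j+3}$.** In this case $j=J$ and $r/R\le\lambda\eta$. Write $k=k(r)$. For each of the $k$ values of $X'$, apply Lemma 6 with $\rho=R^{-1}\sqrt{r^2-\|X'-X\|^2}$. If $E$ and $F$ denote the sums of the resulting weights, then
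$$
F+k|\sigma|^\kappa\ge(1+c_0/P)E .
$$
If $k=1$, the sites of $\mathcal C_J\cap B(x,r)$ that precede $x$ weigh at most $E$, and the others weigh at least $F+|\sigma|^\kappa$.

If $k>1$, those that precede $x$ weigh at most $E+k|\sigma|^\kappa$, and the others weigh at least $F$. In this case $r\gtrsim\lambda^{J+23}$ by (6). By (7), $\gtrsim k$ values of $X'$ lie within $r/2$ of $X$, and for each of them $\rho\gtrsim\lambda^{21}\eta\ge1/(\lambda P)$. Lemma 7(b) then gives $F\gtrsim k|\sigma|^\kappa P/\lambda^2$. Therefore
$$
(1+c_0/P)\big(E+k|\sigma|^\kappa\big)\le F+3k|\sigma|^\kappa\le\big(1+O(\lambda^2/P)\big)F .
$$

In all cases, the sites of $B(x,r)$ that do not precede $x$ weigh at least $1+c_0/(2P)$ times as much as those that do. This proves (ii). ∎

### 3.3 The sequence

*Proof (of Theorem 2).* Place the sites in $\mathbb R^{48m+2}\subset\mathbb R^d$. The *decoy* of a site is its translate by $\lambda^3/2$ along one further coordinate. Let $n=\lambda^{-1000}$ and $\Lambda=\lceil4C\rceil$, with $C$ as in Lemma 8. The sequence has two phases.

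1. Present each site $x$ exactly $\lceil n\omega(x)\rceil$ times, and its decoy $\Lambda\lceil n\omega(x)\rceil$ times, always with outcome $0$.
2. Present each site $x$ once, in the order of Section 3.2, with outcome $\omega(x)$.

**Length.** The length is $p^m|\Gamma|^JT_0$, where $T_0$ does not depend on $p$ or $J$. Both $T_0$ and $|\Gamma|$ are bounded by powers of $\log T$. Choose the largest $J$ with $|\Gamma|^JT_0\le T$, and then the largest $p$ for which the length is at most $T$. Then $p^m<|\Gamma|$, so $p\le\lambda^{-23}$. The length is at least $2^{-m}T$. We bring it to $T$ by adding outcomes $0$ at one decoy during the first phase. Writing $\Omega$ for the total weight of the sites, we have $T\asymp n\Omega$.

For $T$ large, $458\le J\le\log T=\lambda^{-m/8}$. In particular $R\le1$, and all covariables lie in $[-2,2]^d$. A homothety of ratio $1/4$ takes them into $[0,1]^d$ without changing any ranking. By Lemma 7, the atypical sites carry a share
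$$
O\big(J\lambda^{m/4}+\lambda^{483}\big)=O(\lambda^{483})
$$
of $\Omega$.

**Loss of the forecaster.** Consider a nearest neighbor estimate at the second-phase visit to $x$, with distances measured before the homothety. If it uses no second-phase round, it equals $0$. Otherwise, let $r$ be the largest distance from $x$ to a second-phase round that it uses. It then also uses every first-phase round within distance $r$. So it averages at least $n\,\omega(B(x,r))$ outcomes, whose sum is at most the weight of the sites of $B(x,r)$ that precede $x$.

The estimate is therefore always at most $1/n$. If $x$ is typical and $r\le\lambda^3$, it is at most $(1/2-\gamma)/n$ by Lemma 8(ii). If $x$ is typical and $r>\lambda^3$, the ball contains the decoys of all sites in $B(x,r/2)$. The estimate is then at most $C/(\Lambda n)\le1/(4n)$ by Lemma 8(i).

These bounds pass to convex combinations. Using $(\hat y-\omega)^2\ge\omega^2-2\omega\hat y$ in the second phase, the forecaster loses at least
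$$
\sum_x\omega(x)^2-\frac\Omega n\big(1-2\gamma+O(\lambda^{483})\big).
$$

**Loss of a Lipschitz function.** Some $f\in\mathcal L_L^d$ equals $1/n$ on the sites and $0$ on the decoys, since this only requires the slope $8/(n\lambda^3)\le L$. Its loss is
$$
\sum_x\left(\frac{\lceil n\omega(x)\rceil}{n^2}+\Big(\omega(x)-\frac1n\Big)^2\right)\le\sum_x\omega(x)^2-\frac\Omega n+\sum_x\frac2{n^2}.
$$
Since $n\omega(x)\gtrsim\lambda^{-517}$, the last sum is $O(\lambda^{517})\,\Omega/n$.

Subtracting, and recalling that $\gamma\asymp\lambda^{482}$, we obtain
$$
\hat R_{L,T}\ge\frac{\gamma\,\Omega}{n}\asymp\lambda^{2482}\,T=\frac{T}{(\log T)^{19856/m}} .
$$
Since $m\ge d/49$ and $49\cdot19856<10^6$, the theorem follows for $T$ large. ∎

## 4 Convergence to $L^\star$

Theorem 1 brings moving-window estimates into the deterministic approach to time series of [GB14]. For each $d\ge1$, start Algorithm 1 at time $2^d$ with the covariables $x_t=(y_{t-d},\dots,y_{t-1})$. Combine these forecasters with the meta-algorithm of [GB14]. By their Lemma 6, its regret against each forecaster, counted from the start of that forecaster, is $O(\sqrt T\log D_{T+1})$, where $D_t$ is the number of forecasters started by time $t$.

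**Corollary 1.** *This strategy satisfies, for every sequence in $[0,1]$ and all $d$ and $L$,*
$$
\limsup_{T\to\infty}\frac1T\left(\sum_{t=d+1}^T(\hat y_t-y_t)^2-\inf_{f\in\mathcal L_L^d}\sum_{t=d+1}^T\big(f(y_{t-d},\dots,y_{t-1})-y_t\big)^2\right)\le0 .
$$
*On every stationary ergodic process $(Y_t)$ with values in $[0,1]$, its average loss converges almost surely to $L^\star=\mathbb E\operatorname{Var}(Y_0\mid Y_{-1},Y_{-2},\dots)$.*

*Proof.* The first claim follows from Theorem 1 and the bound above. Theorem 3 of [GB14] states that this property implies that the upper limit of the average loss is almost surely at most $L^\star$, provided that the finite-dimensional laws of the process are regular. Every Borel probability measure on $[0,1]^d$ is regular. The lower limit is at least $L^\star$ for any strategy [Alg94]. ∎

Consistency was already known for another mixture of moving-window estimates [BBGO10]. What is new here is the guarantee on every sequence. Theorem 2 uses exogenous covariables, and we do not claim it for this autoregressive setting.

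## References

[Alg94] P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inform. Theory* 40, 1994.

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[BBGO10] G. Biau, K. Bleakley, L. Györfi and G. Ottucsák. Nonparametric sequential prediction of time series. *J. Nonparametr. Stat.* 22, 2010.

[CG06] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10, 2006.

[CO18] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[DS24] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *NeurIPS*, 2024.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[GB14] P. Gaillard and P. Baudin. A consistent deterministic regression tree for non-parametric prediction of time series. arXiv:1405.1533, 2014.

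[GG15] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[HM07] E. Hazan and N. Megiddo. Online learning with prior knowledge. *COLT*, 2007.

[KG13] S. Kpotufe and V. Garg. Adaptivity to local smoothness and dimension in kernel regression. *NIPS*, 2013.

[KP95] S. Kulkarni and S. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory* 41, 1995.

[LGW24] P. Liautaud, P. Gaillard and O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363, 2024.

[RS14] A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.

[Sto77] C. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

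[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

---

# Additional material

## A Proof of Lemma 2

The assumption on $J$ gives $K^{M^3}\le2^J$. Draw a shift $U$ uniformly from $2^{-2J}\mathbb Z^d\cap[0,2^{-J})^d$. For $0\le l\le M^3$, let $\mathcal G_l$ be the grid of side $2^{-J}K^{-l}$ shifted by $U$. Its cubes are unions of dyadic cells of side $2^{-2J}$, and for $l<M^3$ their subcubes form $\mathcal G_{l+1}$.

**Condition (1).** Fix $U$. We define nested partitions $\mathcal P_0,\dots,\mathcal P_M$ of the rounds, starting from $\mathcal P_0=\mathcal G_0$. Let $\bar{\mathbf v}_t^i$ be the mean of the vectors $\mathbf v_s$ over the part of $\mathcal P_i$ that contains $t$. In each cube $q$ of $\mathcal G_{(i+1)M^2}$, pick a time $\tau$ maximizing
$$
\Big\|\sum_{t\in q,\ t\le\tau}(\mathbf v_t-\bar{\mathbf v}_t^i)\Big\|_1 .
$$
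Obtain $\mathcal P_{i+1}$ by refining $\mathcal P_i$ with these cubes, each cut at its own time $\tau$. By induction, $\mathcal P_i$ divides each cube of $\mathcal G_{iM^2}$ into at most $i+1$ consecutive blocks.

The sets $\{t\in q:t\le\tau\}$ are unions of parts of $\mathcal P_{i+1}$. The sum of the maxima is therefore at most $\sum_t\|\bar{\mathbf v}_t^{i+1}-\bar{\mathbf v}_t^i\|_1$. By orthogonality,
$$
\sum_{i<M}\sum_t\|\bar{\mathbf v}_t^{i+1}-\bar{\mathbf v}_t^i\|_2^2\le\sum_t\|\mathbf v_t\|_2^2\le3T .
$$
The vectors have $D=2/\zeta+3$ coordinates. By the Cauchy–Schwarz inequality, the sum of the maxima, averaged over $i<M$, is at most $T\sqrt{3D/M}\le\zeta\xi T$.

For $iM^2\le l<(i+1)M^2$, give the cubes of $\mathcal G_l$ the blocks induced by $\mathcal P_i$ and the vectors $\bar{\mathbf v}_t^i$. Merging cubes can only decrease the sum of the maxima. So the left side of (1), summed over the cubes of $\mathcal G_l$ and averaged over $l<M^3$, is at most $\zeta\xi T$.

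**Condition (2).** Fix $i<M$, and number the blocks of $\mathcal P_i$ within each cube of $\mathcal G_{iM^2}$ by integers in $\{1,\dots,M\}$. For $l\ge iM^2$, let $\mu_t^l\in\mathbb R^M$ be the empirical distribution of this number over the cube of $\mathcal G_l$ that contains $t$. The left side of (2), summed over the cubes of $\mathcal G_l$, equals $\sum_t\|\mu_t^{l+1}-\mu_t^l\|_1$. Orthogonality gives $\sum_l\sum_t\|\mu_t^{l+1}-\mu_t^l\|_2^2\le T$. The average over the $M^2$ values of $l$ attached to $i$ is thus at most $T\sqrt{M/M^2}\le\zeta\xi T$.

**Conclusion.** Draw $l$ uniformly from $\{0,\dots,M^3-1\}$, independently of $U$. By Markov's inequality, the cubes that violate (1) or (2) contain at most $2\zeta T$ rounds in expectation.

For each round, the position of its subcube within its cube is uniform. Its depth is therefore less than $\zeta K$ with probability at most $2d\zeta$. So the cubes that violate the depth condition contain at most $4d\zeta T$ rounds in expectation.

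Finally, there are $O(2^{2Jd})=O(\sqrt T)$ non-empty cubes, and $1/(\zeta\xi)\le J\le\sqrt T$. Those with fewer than $1/\xi$ rounds thus contain $O(\zeta T)$ rounds in total. Some value of $(U,l)$ therefore has the required property. ∎

## B Proof of Lemma 3

Take the side of a subcube as the unit of length. Put $k_*=\zeta^{-2}$ and $h=2k_*\sqrt d$, so that $k_*h\le\zeta K$. For $0\le k\le k_*$, let $G_k$ be the set of pairs of rounds of $Q$ whose subcubes both have depth at least $\zeta K-kh$ and have centers at distance at most $2k\sqrt d$.

These sets are symmetric and increase with $k$. The depth condition and the Cauchy–Schwarz inequality give
$$
|G_0|\ge\frac{n^2}{4K^d}=\frac{\xi n^2}{\zeta}.
$$
On the other hand, $|G_{k_*}|\le n^2$, and $(1+\zeta)^{k_*}>4K^d$ for small $\zeta$. Hence $|G_{k+1}|\le(1+\zeta)|G_k|$ for some $k<k_*$. Take $G=G_k$ and $r=(2k+1)\sqrt d$.

Every point is within $\sqrt d/2$ of the center of its subcube, so $N_t\subset B_t$. Now let $N_t\ne\emptyset$ and $s\in B_t$. The subcube of $t$ has depth at least $\zeta K-kh$. In the unit grid that extends the subcubes, the cubes containing $x_s$ and $x_t$ have centers within $(2k+2)\sqrt d\le h$ of each other. So $x_s$ lies in $Q$, in a subcube of depth at least $\zeta K-(k+1)h\ge0$, and $(s,t)\in G_{k+1}$. The sum in the statement is therefore at most $|G_{k+1}|-|G_k|\le\zeta|G|$. ∎

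## C Proof of Lemma 5

**Counting on the torus.** Let $V(\alpha)$ be the normalized Haar measure of a ball of radius $\alpha$ in $\mathbb T$. In the coordinates $z_i=2\sin(\varphi_i/2)$, this ball is Euclidean with radius $\alpha\sqrt m$, and the density is proportional to $\prod_i(1-z_i^2/4)^{-1/2}$. So, for $\alpha\le m^{-1/2}$, the ratio $V(\alpha)/\alpha^m$ is non-decreasing and $\asymp1$.

Every layer uses a grid $\mathbb T_p$ with $p\ge\lambda^{-21}$. The cells of this grid have measure $p^{-m}$ and radius at most $\epsilon=\pi\lambda^{21}$. For $u\in\mathbb T$, we thus have
$$
p^mV(\alpha-\epsilon)\le|\mathbb T_p\cap B(u,\alpha)|\le p^mV(\alpha+\epsilon). \tag{8}
$$
We also use the identity, valid for unit vectors $u$ and $u'$,
$$
\|gu-g'u'\|^2=(g-g')^2+gg'\|u-u'\|^2. \tag{9}
$$

**Pairing the layers.** If $\rho<\lambda^{22}$, then $E(\rho)=0$ and there is nothing to prove. Otherwise put
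$$
g=\|v\|,\qquad \varrho=\rho/g\le2\lambda,\qquad \varrho'=(\rho-\lambda^{22})/g,
$$
so that $\varrho^2-\varrho'^2\le4\lambda^{22}$. For $k\ge1$, let $q=e^{\delta k}$. The outer layer of radius $gq$ can meet $B(v,\rho)$ only if $q-1\le\varrho$. For each such $k$, the inner layer of radius $g/q\ge\lambda/2$ exists. Let $E_k$ be the contribution of the outer layer to $E(\rho)$, which is zero if that layer does not exist. Let $F_k$ be the contribution of the inner layer to $F(\rho-\lambda^{22})$.

By (9), these contributions count grid points in torus balls of radii $\alpha$ and $\alpha'$ given by
$$
\alpha^2=\frac{\varrho^2-(q-1)^2}{q},\qquad \alpha'^2=q\big(\varrho'^2-(1-1/q)^2\big).
$$
Since $\delta^3=\lambda^{21}$,
$$
\alpha'^2-q^2\alpha^2=q\big(\varrho'^2-\varrho^2+(q-1)^2(1-q^{-2})\big)\ge\lambda^{21}.
$$
As $\alpha'\le3\lambda$, it follows that $\alpha'-q\alpha\ge\lambda^{20}/6$, and hence that $\alpha'-\epsilon\ge q(\alpha+\epsilon)$. Now (8) and the monotonicity of $V(\alpha)/\alpha^m$ give
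$$
F_k\ge\Big(\frac{q\,p(g/q)}{p(gq)}\Big)^mE_k\ge\Big(\frac{q^{1/2}}{1+\lambda^{21}}\Big)^mE_k\ge q^2E_k .
$$
Therefore
$$
F(\rho-\lambda^{22})-e^\delta E(\rho)\ge\sum_k(1-e^{-\delta k})F_k\ge0 .
$$

If $\rho\ge\lambda^3/2$, keep only the $\asymp\varrho/\delta$ indices with $\varrho/4\le q-1\le\varrho/2$. For these, $1-e^{-\delta k}\asymp\varrho$ and $\alpha'\asymp\varrho$. By (8), $F_k\asymp(p(g)\varrho)^m\asymp S(\rho)$. The sum is thus $\gtrsim\varrho^2S(\rho)/\delta\gtrsim S(\rho)/\lambda$. ∎

## D Proof of Lemma 6

Every group element in the ball with modulus less than $|\sigma|$ belongs to $\Sigma$. So we may replace $\Sigma$ by the whole group, since this can only increase $E$. Dividing by $\sigma$, we may then assume that $\sigma=1$ and $\rho\le\lambda$. Below, $o(\cdot)$ is uniform as $\lambda\to0$.

Put $\nu=\rho^2/\theta$ and $s_w=2\sin(\pi|w|/P)$. Let $W\le P/2$ be the largest integer with $s_W\le\rho$. By the choice of $\theta$,
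$$
\nu\le\tfrac34(W+1)^2,\qquad s_w^2/\theta=\tfrac34w^2(1-o(1))\quad\text{for }|w|\le W .
$$

The point of modulus $g$ on ray $w$ lies in the ball if and only if $(g-1)^2+gs_w^2\le\rho^2$. So only the rays with $|w|\le W$ contribute to $E$, and we ignore the others. On such a ray, the two roots of this quadratic have product $1-\rho^2$. Write the larger root as $e^{\theta h_w}$, with $h_w\ge0$. The points of the ray that lie in the ball are those with
$$
-h_w\le h\le h_w+\beta,\qquad \beta=-\theta^{-1}\log(1-\rho^2)\ge\nu .
$$
Moreover, $\theta h_w^2\le\nu-s_w^2/\theta$.

**Paired points.** Pair each point $(w,h)$ with $-h_w\le h<0$ with its inverse $(-w,-h)$, which is counted in $F$. The first is heavier than the second by $2\sinh(\kappa\theta|h|)$. Summed along ray $w$, these differences are at most
$$
(1+o(1))\,\kappa\theta(h_w+1)^2\le\kappa\big(\nu-\tfrac34w^2\big)+o(1+\nu).
$$
If $W=0$, this already gives $F+1-E\ge1-\frac34\kappa-o(1)\ge\frac15$.

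**Unpaired points.** Let $W\ge1$. The points with $h_w<h\le h_w+\beta$ are unpaired, are counted in $F$, and have weight $1-o(1)$.

- Ray $0$ carries at least $\nu-1$ of them, in addition to the point $1$ itself.
- The rays $\pm1$ together carry at least $2\nu-1$ of them, because their values of $h$ form a progression of step $1/2$.
- A ray with $|w|\ge2$ carries at least $\nu-1$ of them. It may also carry one point with $h=0$, which has weight $1$ and is counted in $E$.

On average over $\pm w$, the net gain from these points is thus at least $\nu-w^2/2-o(\nu)$ per ray. Using $\frac34\kappa-\frac12\ge\frac14$ and $\sum_{|w|\le W}w^2=(2W+1)W(W+1)/3$, we obtain
$$
\begin{aligned}
F+1-E&\ge(2W+1)\Big(\frac{W(W+1)}{12}-\frac\nu{20}-o(1+\nu)\Big)\\
&\ge(2W+1)(W+1)^2\Big(\frac1{24}-\frac3{80}-o(1)\Big).
\end{aligned}
$$

In both cases, $F+1-E$ is at least an absolute positive constant times $(W+1)^3$. On the other hand, $E\le2(2W+1)\big(1+\sqrt{\nu/\theta}\big)$, which is at most an absolute constant times $(W+1)^2P$. This proves the lemma. ∎

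## E Proof of Lemma 7

**(a)** The layer of radius $g$ has $\asymp\lambda^{-22m}g^{m/4}$ points. Summing a geometric series gives $|\Gamma|\asymp\lambda^{-22m}/\delta$ and
$$
|\Gamma\cap B(0,s)|\asymp|\Gamma|\,s^{m/4}\qquad\text{for }\lambda\le s\le4 .
$$
This proves the first two claims.

Let $g=\|v\|$. If $\rho\le g/2$, the ball $B(v,\rho)$ meets $O(\rho/(g\delta))$ layers. By (8) and (9), it contains $O((p(g)\rho/g)^m)$ points of each. It contains at least this order of points in each of the $\asymp\rho/(g\delta)$ layers with radius in $[g-\rho/2,g)$. This gives the estimate for $\rho\le g/2$. If $\rho\ge2g$, use $B(0,\rho/2)\subset B(v,\rho)\subset B(0,2\rho)$. The remaining radii follow by monotonicity.

**(b)** Summing a geometric series along each of the $P$ rays shows that $\Sigma\cap B(0,s)$ has weight $\asymp P^3s^\kappa$ for $\eta\le s\le4$. Since $\eta^\kappa=\lambda^{483}$, the first claim follows.

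Let $g=|\sigma|$. If $\rho\le g/2$, the ball $B(\sigma,\rho)$ meets $O(P\rho/g)$ rays, each in $O(P^2\rho/g)$ points of weight $\asymp g^\kappa$. Conversely, $\asymp P\rho/g$ rays make an angle at most $\rho/(2g)$ with $\sigma$. Each of them carries $\asymp P^2\rho/g$ points with modulus in $[g-\rho/2,g)$, and all these points lie in the ball. This proves both estimates for $\rho\le g/2$. Larger radii are treated as in (a). ∎
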